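\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof of the Randomized Coding Capacity of the\\Dirty Paper AVC with a State-Aware Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Budkuley, Dey and Prabhakaran on the dirty paper arbitrarily varying channel (AVC). An encoder of power $P$ and a jammer of power $\Lambda$ both know an additive white Gaussian state in advance, and the channel adds Gaussian noise of variance $\sigma^2>0$. The theorem says that, with shared randomness hidden from the jammer, the capacity under maximal probability of error is $\frac12\log(1+P/(\Lambda+\sigma^2))$. We draw the codewords uniformly from a large ball, and let the encoder and the decoder each take the first codeword that falls in a smaller ball. The state then drops out of the analysis, and achievability reduces to a second moment estimate and a ratio of two volumes.
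\end{abstract}

\section{Introduction}\label{sec:introduction}
In this paper, we revisit dirty paper coding against a jammer who can see the dirt. Costa~\cite{costa}, building on Gelfand and Pinsker~\cite{gelfand-pinsker}, proved that an additive Gaussian state known non-causally to the encoder does not lower the capacity of a Gaussian channel. Hughes and Narayan~\cite{hughes-narayan} found the randomized coding capacity of the Gaussian \emph{arbitrarily varying channel} (AVC), which has a power-limited jammer and no state. Sarwate and Gastpar~\cite{sarwate-gastpar} studied a channel with both features, in which the jammer does not see the state. Budkuley, Dey and Prabhakaran~\cite{bdp,bdp-journal} gave the state to the jammer as well, and showed that the randomized coding capacity is still that of the Gaussian AVC. Our goal is a simpler proof of their theorem.

The proof in~\cite{bdp} uses binned codewords on a sphere and a minimum angle decoder. The chosen codeword is correlated with the state, so the jammer can move the decoding angle by aligning its signal with the state. Most of the work goes into controlling this effect. It takes a lemma on the correlation between the jamming signal and the codeword, seven atypical events, and a minimization over the jammer's power and direction. A covering lemma and a spherical cap estimate are also needed.

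Several other approaches to dirty paper coding are known. Cohen and Lapidoth~\cite{cohen-lapidoth} treated additive attacks independent of the state in their work on watermarking. Erez, Shamai and Zamir~\cite{esz} cancelled an arbitrary state by scaling, dithering and reducing modulo a lattice, and Ordentlich and Erez~\cite{ordentlich-erez} extended the underlying modulo-lattice scheme to a wide class of non-Gaussian noises. That route rests on the existence of good high-dimensional lattices. Scalar modulo operations can be used instead, together with a separate shaping step~\cite{bbcs,sener}. Li and Anantharam~\cite{li-anantharam} gave a very short proof of Gelfand--Pinsker achievability for a fixed channel from their Poisson matching lemma, which Liu and Li~\cite{liu-li} later applied to unknown attack channels.

Our proof draws on three of the ideas in this literature. The first is Costa's scaling, in the form used in~\cite{esz}, where the decoder faces an effective noise in which the state does not appear. The second is the use of rejection sampling to make a quantization error uniform over a ball whatever the input, as in Ling and Li~\cite{ling-li}. The third, from~\cite{li-anantharam}, is to let both terminals search one infinite ordered codebook, so that no bin size has to be chosen. Our contribution is to combine them so that neither lattices nor Poisson processes are needed. For all states in a large ball, the transmitted vector has exactly the same distribution. The bound on the error therefore does not involve the angle between the state and the jamming signal, and there is nothing to optimize. The achievability proof invokes no result beyond elementary probability.

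The paper is arranged as follows. Section~\ref{sec:model} fixes the model and Section~\ref{sec:result} states the theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} extends the argument to a state chosen by the adversary, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Description}\label{sec:model}
We use the model of~\cite{bdp}. Fix $P>0$, $\sigma^2>0$, $\Lambda\geq0$ and $\sigma_S^2\geq0$. Over $n$ channel uses, the decoder receives
\begin{equation*}
\vec{Y}=\vec{X}+\vec{S}+\vec{J}+\vec{Z},
\end{equation*}
where $\vec{S}\sim\mathcal{N}(\vec{0},\sigma_S^2I_n)$ is the state and $\vec{Z}\sim\mathcal{N}(\vec{0},\sigma^2I_n)$ is the noise. The encoder chooses $\vec{X}$ and the jammer chooses $\vec{J}$. Both know the message and all of $\vec{S}$, while the decoder knows neither.

Let $\mathcal{M}=\{1,\dots,\lceil2^{nR}\rceil\}$. An $(n,R,P)$ \emph{deterministic code} consists of measurable maps $f:\mathcal{M}\times\mathbb{R}^n\to\mathbb{R}^n$ and $g:\mathbb{R}^n\to\mathcal{M}$, with $\|f(m,\vec{s})\|^2\leq nP$ for all $m$ and $\vec{s}$. An $(n,R,P)$ \emph{randomized code} $(F,G)$ is a deterministic code selected by randomness $\Omega$ that only the encoder and the decoder see.

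A \emph{jamming strategy} is a conditional distribution $p_{\vec{J}|m,\vec{S}}$ supported on $\mathcal{J}(\Lambda)=\{\vec{j}:\|\vec{j}\|^2\leq n\Lambda\}$. For each message $m$, the three objects $(\vec{S},\vec{J})$, $\Omega$ and $\vec{Z}$ are independent. The \emph{maximal probability of error} is
\begin{equation*}
P_e^n=\max_{m}\ \sup_{p_{\vec{J}|m,\vec{S}}}\mathbb{P}\big(G(F(m,\vec{S})+\vec{S}+\vec{J}+\vec{Z})\neq m\big).
\end{equation*}
Call $R$ \emph{achievable} if $(n,R,P)$ randomized codes, with $n$ unrestricted, can make $P_e^n$ arbitrarily small. The \emph{capacity} is the supremum of such rates. Logarithms are to base $2$.

\section{The Main Result}\label{sec:result}
We prove the following theorem, which is Theorem~1 of~\cite{bdp}.
\begin{theorem}[Budkuley, Dey and Prabhakaran]\label{thm:main}
Under randomized coding and maximal probability of error, the channel of Section~\ref{sec:model} has capacity
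\begin{equation*}
C=\frac12\log\left(1+\frac{P}{\Lambda+\sigma^2}\right).
\end{equation*}
\end{theorem}
\noindent The proof also gives an explicit bound. For all $n\geq1$, $R\geq0$ and $\delta>0$, we construct an $(n,R,P)$ randomized code with
\begin{equation}\label{eq:bound}
P_e^n\leq\frac1n+\frac{2}{n\delta^2}+2^{-n(C-R)}(1+\delta)^{n/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Write $\mathcal{B}(r)$ for the closed ball of radius $r$ about the origin of $\mathbb{R}^n$. Its volume is proportional to $r^n$. Set
\begin{equation*}
N=\Lambda+\sigma^2,\qquad\alpha=\frac{P}{P+N},\qquad D=(1-\alpha)^2P+\alpha^2N=\frac{PN}{P+N},
\end{equation*}
so that $C=\frac12\log(P/D)$.

\subsection{Codebook Construction}
Fix $\delta>0$. Choose any $\rho\geq0$ with $\mathbb{P}(\|\vec{S}\|>\rho)\leq1/n$, and let $L=\rho+\sqrt{nP}$. The shared randomness $\Omega$ is an array of independent codewords
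\begin{equation*}
\vec{U}_{i,k}\sim\operatorname{Unif}(\mathcal{B}(L)),\qquad i\in\mathcal{M},\quad k=1,2,\dots.
\end{equation*}
We call the sequence $\vec{U}_{i,1},\vec{U}_{i,2},\dots$ the bin of message $i$.

\emph{Encoding:} Given $m$ and $\vec{s}$, let $K$ be the least $k$ such that
\begin{equation}\label{eq:enc}
\|\vec{U}_{m,k}-\alpha\vec{s}\|^2\leq nP,
\end{equation}
and send $\vec{X}=\vec{U}_{m,K}-\alpha\vec{s}$. If there is no such $k$, send $\vec{0}$. The power constraint thus always holds.

\emph{Decoding:} Given $\vec{Y}$, scan all codewords in order of increasing $k$, and for equal $k$ in order of increasing $i$. Output the index $i$ of the first codeword such that
\begin{equation}\label{eq:dec}
\|\vec{U}_{i,k}-\alpha\vec{Y}\|^2\leq n(1+\delta)D.
\end{equation}
If there is none, output $1$.

\subsection{Two Elementary Lemmas}
The analysis uses two facts, each proved in a few lines in the appendix. The first says that the distribution of the transmitted vector does not depend on the state.
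\begin{lemma}[First Hit]\label{lem:hit}
For any fixed $m$ and $\vec{s}$ with $\|\vec{s}\|\leq\rho$, the vector $\vec{X}$ is uniform on $\mathcal{B}(\sqrt{nP})$, and $\mathbb{E}[K]=1/p$, where $p=(\sqrt{nP}/L)^n$.
\end{lemma}
The second bounds the effective noise at the decoder, uniformly over the jamming signal.
\begin{lemma}[Effective Noise]\label{lem:noise}
Let $\vec{X}$ be uniform on $\mathcal{B}(\sqrt{nP})$ and independent of $\vec{Z}$. For any fixed $\vec{j}\in\mathcal{J}(\Lambda)$, the vector $\vec{V}=(1-\alpha)\vec{X}-\alpha(\vec{j}+\vec{Z})$ satisfies
\begin{equation*}
\mathbb{P}\big(\|\vec{V}\|^2>n(1+\delta)D\big)\leq\frac{2}{n\delta^2}.
\end{equation*}
\end{lemma}

\subsection{Probability of Error Analysis}
\emph{Achievability:} Fix a message $m$ and a jamming strategy. The event $\|\vec{S}\|>\rho$ accounts for the term $1/n$ in~\eqref{eq:bound}. Now condition on $\vec{S}=\vec{s}$ and $\vec{J}=\vec{j}$, where $\|\vec{s}\|\leq\rho$ and $\vec{j}\in\mathcal{J}(\Lambda)$. This leaves the joint distribution of the codebook and $\vec{Z}$ unchanged. By the decoding rule, an error requires one of the events
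\begin{align*}
E_1&=\{\vec{U}_{m,K}\text{ violates~\eqref{eq:dec}}\},\\
E_2&=\{\vec{U}_{i,k}\text{ satisfies~\eqref{eq:dec} for some }i\neq m\text{ and }k\leq K\}.
\end{align*}

Since $\vec{U}_{m,K}=\vec{X}+\alpha\vec{s}$, the state cancels in
\begin{equation}\label{eq:cancel}
\vec{U}_{m,K}-\alpha\vec{Y}=(1-\alpha)\vec{X}-\alpha(\vec{j}+\vec{Z})=\vec{V}.
\end{equation}
Lemmas~\ref{lem:hit} and~\ref{lem:noise} therefore give $\mathbb{P}(E_1)\leq2/(n\delta^2)$.

The pair $(K,\vec{Y})$ is a function of bin $m$ and $\vec{Z}$, so it is independent of the other bins. Given this pair, $E_2$ involves at most $2^{nR}K$ codewords. Each is uniform on $\mathcal{B}(L)$, and so lies in the ball~\eqref{eq:dec} with probability at most $q=(\sqrt{n(1+\delta)D}/L)^n$. By the union bound and Lemma~\ref{lem:hit},
\begin{equation}\label{eq:union}
\mathbb{P}(E_2)\leq2^{nR}\,\mathbb{E}[K]\,q=2^{nR}\,\frac qp=2^{nR}\left(\frac{(1+\delta)D}{P}\right)^{n/2}=2^{-n(C-R)}(1+\delta)^{n/2}.
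\end{equation}
Neither bound depends on $m$, $\vec{s}$ or $\vec{j}$, so~\eqref{eq:bound} follows. If $R<C$, choose $\delta$ with $\frac12\log(1+\delta)<C-R$. Then~\eqref{eq:bound} tends to zero as $n\to\infty$.

\emph{Converse:} This is the standard reduction to a Gaussian channel, which we include for completeness. Let $R>0$, and take a sequence of $(n,R,P)$ randomized codes with $P_e^n\to0$.

We first note that $n\to\infty$ along the sequence. If $\vec{J}=\vec{0}$, then given $(\Omega,\vec{S})$ the outputs for messages $1$ and $2$ are Gaussian with covariance $\sigma^2I_n$ and means at most $2\sqrt{nP}$ apart. The best test between them picks the nearer mean. Hence $P_e^n\geq Q(\sqrt{nP}/\sigma)$, where $Q$ is the standard Gaussian tail function, and this is bounded away from zero for bounded $n$.

Fix $\lambda\in(0,1)$ and let $N'=\lambda\Lambda+\sigma^2$. Let the jammer draw an independent $\vec{J}'\sim\mathcal{N}(\vec{0},\lambda\Lambda I_n)$, and send $\vec{J}'$ if it lies in $\mathcal{J}(\Lambda)$ and $\vec{0}$ otherwise. Let the message $M$ be uniform. If $\vec{J}'$ were always sent, the probability of error would be at most
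\begin{equation*}
\epsilon_n=P_e^n+\mathbb{P}(\|\vec{J}'\|^2>n\Lambda),
\end{equation*}
which tends to zero by the law of large numbers. Fix a realization $(f,g,\vec{s})$ of $(F,G,\vec{S})$ given which this probability of error is still at most $\epsilon_n$, and put $\vec{Y}'=f(M,\vec{s})+\vec{J}'+\vec{Z}$. Then $\mathbb{P}(g(\vec{Y}'+\vec{s})\neq M)\leq\epsilon_n$ and $\mathbb{E}\|\vec{Y}'\|^2\leq n(P+N')$. Once $\epsilon_n<1$, we get
\begin{equation*}
(1-\epsilon_n)nR-1\stackrel{(a)}{\leq}I(M;\vec{Y}')=h(\vec{Y}')-\frac n2\log(2\pi eN')\stackrel{(b)}{\leq}\frac n2\log\left(1+\frac P{N'}\right).
\end{equation*}
Here $(a)$ is Fano's inequality, $H(M|\vec{Y}')\leq1+\epsilon_n\log|\mathcal{M}|$. Step $(b)$ is the maximum entropy bound, $h(\vec{Y}')\leq\frac n2\log(2\pi e\,\mathbb{E}\|\vec{Y}'\|^2/n)$. Both are in~\cite{cover-thomas}. Dividing by $n$, letting $n\to\infty$ and then letting $\lambda\to1$ gives $R\leq C$.\hfill$\square$

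\section{Discussion}\label{sec:discussion}
The distribution of the state entered the proof only through the radius $L$, which cancels in~\eqref{eq:union}. Theorem~\ref{thm:main} and the bound~\eqref{eq:bound} therefore hold for any given distribution of $\vec{S}$ on $\mathbb{R}^n$. A modulo operation, as in~\cite{esz}, removes even this dependence. The encoder then becomes the quantizer of~\cite{ling-li} for a cubic lattice.

\begin{theorem}[Arbitrary State]\label{thm:arbitrary}
For all $n\geq1$, $R\geq0$ and $\delta>0$, there is an $(n,R,P)$ randomized code whose probability of error is at most
\begin{equation*}
\frac{2}{n\delta^2}+2^{-n(C-R)}(1+\delta)^{n/2}
\end{equation*}
for every fixed message $m$, state $\vec{s}\in\mathbb{R}^n$ and jamming signal $\vec{j}\in\mathcal{J}(\Lambda)$.
\end{theorem}
\begin{proof}
Let $\ell=3\sqrt{nP}$, and let $[\vec{v}]$ be the representative of $\vec{v}$ modulo $\ell\mathbb{Z}^n$ in the cube $[-\ell/2,\ell/2)^n$. Draw the codewords uniformly from this cube. Use $[\vec{U}_{m,k}-\alpha\vec{s}]$ in~\eqref{eq:enc} and in the definition of $\vec{X}$, and use $[\vec{U}_{i,k}-\alpha\vec{Y}]$ in~\eqref{eq:dec}.

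For any fixed $\vec{v}$, the vector $[\vec{U}_{i,k}-\vec{v}]$ is uniform on the cube, which contains $\mathcal{B}(\sqrt{nP})$. So the proof of Lemma~\ref{lem:hit} applies to every $\vec{s}$, with $p=\vol\mathcal{B}(\sqrt{nP})/\ell^n$. Likewise we may take $q=\vol\mathcal{B}(\sqrt{n(1+\delta)D})/\ell^n$, and~\eqref{eq:union} is unchanged. Finally,~\eqref{eq:cancel} becomes $[\vec{U}_{m,K}-\alpha\vec{Y}]=[\vec{V}]$. Since $\|[\vec{V}]\|\leq\|\vec{V}\|$, the bound on $\mathbb{P}(E_1)$ is also unchanged.
\end{proof}
Thus all rates below $C$ remain achievable when the adversary picks the state itself, with no power limit, provided that the encoder sees the state and the adversary sees neither $\Omega$ nor $\vec{Z}$.

\section{Conclusion}\label{sec:conclusion}
We gave an elementary proof of the randomized coding capacity of the dirty paper AVC with a state-aware adversary. With a uniform codebook, the state only translates the encoding and decoding balls. The jammer's knowledge of it therefore plays no part in the error bound, and the capacity appears as the exponent of the ratio of their volumes.

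\appendix
\subsection{Proof of Lemma~\ref{lem:hit}}
\begin{proof}
Since $\|\alpha\vec{s}\|\leq\rho$, the ball defined by~\eqref{eq:enc} lies inside $\mathcal{B}(L)$. The codewords of bin $m$ fall in it independently, each with probability $p$. So $K$ is geometric with mean $1/p$. For a Borel set $A\subseteq\mathcal{B}(\sqrt{nP})$,
\begin{equation*}
\mathbb{P}(\vec{X}\in A)=\sum_{k\geq1}(1-p)^{k-1}\frac{\vol A}{\vol\mathcal{B}(L)}=\frac{\vol A}{\vol\mathcal{B}(\sqrt{nP})}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
The Gaussian vector $\vec{W}=\vec{j}+\vec{Z}$ satisfies
\begin{equation*}
\mathbb{E}\|\vec{W}\|^2=\|\vec{j}\|^2+n\sigma^2\leq nN,\qquad\operatorname{Var}\big(\|\vec{W}\|^2\big)=4\sigma^2\|\vec{j}\|^2+2n\sigma^4\leq2nN^2.
\end{equation*}
Expanding the square and using $\|\vec{X}\|^2\leq nP$, we get $\|\vec{V}\|^2\leq nD+T$, where
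\begin{equation*}
T=\alpha^2\big(\|\vec{W}\|^2-\mathbb{E}\|\vec{W}\|^2\big)-2\alpha(1-\alpha)\langle\vec{X},\vec{W}\rangle.
\end{equation*}
By the symmetry of the ball, the coordinates of $\vec{X}$ have mean zero, are uncorrelated, and have variance at most $P$. As $\vec{X}$ is independent of $\vec{W}$, the two terms of $T$ have mean zero and are uncorrelated, and $\mathbb{E}\big[\langle\vec{X},\vec{W}\rangle^2\big]\leq nPN$. Hence
\begin{equation*}
\mathbb{E}[T^2]\leq2n\alpha^4N^2+4n\alpha^2(1-\alpha)^2PN\leq2n\big(\alpha^2N+(1-\alpha)^2P\big)^2=2nD^2.
\end{equation*}
Chebyshev's inequality gives $\mathbb{P}(T>n\delta D)\leq2/(n\delta^2)$, which proves the lemma.
\end{proof}

\end{document}
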